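# Reducing monotone cone complementarity problems to circular cone problems: a characterization of dimension-free deterministic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for which cones a monotone complementarity problem can be solved through a small number of scaled circular cone problems. Methods are deterministic, a bound on the size of a solution is given, and only the subproblems are counted. For a proper cone $K$, let $\rho$ be the largest Banach–Mazur type distance from a bounded cross-section of $K$ to a ball, and let $\alpha\le\rho$ be the largest asymmetry of such a section. We prove that $2^{O(\alpha)}\rho\log(2\rho/\varepsilon)$ subproblems suffice for accuracy $\varepsilon$, for all continuous monotone mappings. We also prove that every cone requires $\lfloor c_0\rho^{1/4}\rfloor$ subproblems in the worst case, already for affine mappings and accuracy $1/10$, where $c_0>0$ is an absolute constant. Hence a family of cones admits a dimension-free bound $O(\log(2/\varepsilon))$ if and only if $\rho$ is bounded on it. The method uses no barrier. It gives such a bound on some cones all of whose self-concordant barriers have parameter growing polynomially with the dimension.

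**Keywords** Circular cone complementarity problem · Nonsymmetric cone · Oracle complexity · Banach–Mazur distance · Self-concordant barrier

## 1 Motivation and introduction

Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. Given $F:\mathbb R^n\to\mathbb R^n$, the conic complementarity problem asks for $x$ with
$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
It is a circular cone complementarity problem (CCCP) when $K$ is
$$\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1} : \|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\pi/2 .$$
The second-order cone is $\mathcal K^n=\mathcal L_{\pi/4}$. With $D_\theta=\operatorname{diag}(\tan\theta,1,\dots,1)$, one has [23]
$$D_\theta\mathcal L_\theta=\mathcal K^n=D_\theta^{-1}\mathcal L_\theta^*. \tag{2}$$

Miao, Guo, Qi and Chen [14] constructed complementarity functions and merit functions for the CCCP as a first step toward general nonsymmetric cones. The $p$-order cones were treated next [13]. The paper [14] closes by asking how far the scaling (2) can be exploited. We take up a general form of that question. Suppose that we can solve circular cone problems in any scaling we like. For which cones does this let us solve (1), and with how many subproblems?

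The classical sufficient condition is a self-concordant barrier with a small parameter $\nu$ [17]. Chua [7] for symmetric cones, and Renegar and Sondjaja [18] for hyperbolicity cones, solve conic programs with $O(\sqrt\nu\log(1/\varepsilon))$ scaled circular cone relaxations. Tran-Dinh, Sun and Lu [21] obtain the same order for monotone inclusions, using scaled resolvents. Recent smoothing Newton methods [8] and nonsymmetric interior-point methods [22] are also governed by $\nu$.

For $\ell_p$ regression, special methods need fewer linear systems than barrier methods [2, 5]. This suggests that $\nu$ is not the decisive quantity. The published lower bounds known to us concern particular classes of interior-point methods [4, 19] or matrix–vector oracles [9], and they do not apply to an arbitrary prescribed cone.

We show that dimension-free complexity is decided by the roundness of the cross-sections of $K$. Let $N_K(\varepsilon)$ be the worst-case number of subproblems that a deterministic method needs for a continuous monotone problem whose solution obeys a known bound. Computations involving $K$ alone are free; Sect. 2 has the precise definitions. With absolute constants $c_0,C>0$, we prove that every proper cone satisfies
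$$N_K(1/10)\ge\lfloor c_0\rho^{1/4}\rfloor,\qquad
N_K(\varepsilon)\le\min\Big\{\frac{C\alpha^2\rho^2}{\varepsilon^2},\ 2^{C\alpha}\rho\log\frac{2\rho}{\varepsilon}\Big\}.$$
Thus a dimension-free bound at the single accuracy $1/10$ already implies dimension-free linear convergence, and both are equivalent to a bound on $\rho$.

The upper bounds are proved in Sect. 3 and the lower bound in Sect. 4. Section 5 states the characterization and shows that bounded $\rho$ is strictly weaker than bounded $\nu$. It also gives the bound $O_p(n^{|1/2-1/p|}\log(2n/\varepsilon))$ for $p$-order cones with fixed $1<p<\infty$.

## 2 Preliminaries

Throughout, $n\ge2$, the mapping $F$ is continuous and monotone, and $\mathcal G$ is its graph. Constants in $O(\cdot)$ are absolute unless they carry a subscript.

Put $\mathcal C=K\times K^*$. For $z=(x,y)$ and $z'=(x',y')$, define
$$Q(z)=\langle x,y\rangle,\qquad [z,z']=\langle x,y'\rangle+\langle x',y\rangle .$$
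Then $Q(z+z')=Q(z)+[z,z']+Q(z')$, and $[z,z']\ge0$ for $z,z'\in\mathcal C$. We write $z\preceq z'$ if $z'-z\in\mathcal C$. Expanding $[e+z,e\pm z']+[e-z,e\mp z']\ge0$ shows that
$$\pm z\preceq e,\quad \pm z'\preceq e\quad\Longrightarrow\quad |[z,z']|\le[e,e]. \tag{3}$$

**Definition 2.1** The *bases* of $K$ are the sets $B_y=\{x\in K:\langle x,y\rangle=1\}$ with $y\in\operatorname{int}K^*$. For a base $B=B_y$:

- $\rho(B)$ is the least $\rho$ such that $c+E\subseteq B\subseteq c+\rho E$ for some $c\in B$ and some ellipsoid $E\subset y^\perp$ centered at the origin;
- $\alpha(B)$ is the least $\alpha$ such that $-(B-c)\subseteq\alpha(B-c)$ for some $c\in B$.

We set $\rho=\rho(K)=\sup_B\rho(B)$ and $\alpha=\alpha(K)=\sup_B\alpha(B)$.

Clearly $1\le\alpha\le\rho$, and John's theorem gives $\rho\le n-1$. We have $\rho=1$ exactly for the linear images of circular cones.

Next we measure centrality without a barrier or a product. For $z=(x,y)\in\operatorname{int}\mathcal C$, let $\mu(z)>0$ be the largest $\mu$ such that
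$$\mu\langle u,s\rangle\le\langle u,y\rangle\langle x,s\rangle\qquad\text{for all }u\in K,\ s\in K^*. \tag{4}$$
On the orthant, $\mu(z)=\min_i x_iy_i$. In general, $z'\succeq\lambda z$ with $\lambda>0$ implies $\mu(z')\ge\lambda^2\mu(z)$. Condition (4) says that $\langle u,y\rangle x-\mu u\in K$, and also that $\langle x,s\rangle y-\mu s\in K^*$. Therefore
$$\mu(z)\,p\preceq[p,z]\,z\qquad\text{for all }p\in\mathcal C. \tag{5}$$

**Lemma 2.1**

(a) *For each $y\in\operatorname{int}K^*$ there is $c\in B_y\cap\operatorname{int}K$ with $\mu(c,y)\ge1/(2\alpha)$.*

(b) *For each $z\in\operatorname{int}\mathcal C$ there is an invertible matrix $P$ such that $z+(Ph,P^{-T}h')\in\mathcal C$ whenever $\|h\|,\|h'\|\le\sqrt{\mu(z)/(2\rho)}$.*

*Proof* (a) Take $c$ from the definition of $\alpha(B_y)$. For $u\in B_y$ we have $c-(u-c)/\alpha\in K$, so $(1+\alpha)c-u\in K$. Hence $c$ is interior, and (4) holds with $\mu=1/(1+\alpha)$.

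(b) Write $z=(x,y)$ and $\mu=\mu(z)$, and let $c+E\subseteq B_y\subseteq c+\rho E$. Let $P_0$ send $(1,0)$ to $c$ and the unit ball of $\{0\}\times\mathbb R^{n-1}$ onto $E$. Then
$$P_0\mathcal L_{\pi/4}\subseteq K\subseteq P_0\mathcal L_{\arctan\rho},\qquad P_0^Ty=(1,0).$$
By (4), $x-\mu c\in K$. Thus $x+P_0h\in K$ for $\|h\|\le\mu/\sqrt2$, and $y+P_0^{-T}h'\in K^*$ for $\|h'\|\le1/(\sqrt2\rho)$. Take $P=\sqrt{\mu\rho}\,P_0$. □

Our subproblems allow arbitrary scalings, shifts and auxiliary variables.

**Definition 2.2** A *call* specifies:

- a cone $\mathcal L\subseteq\mathbb R^l$ of the form $\mathcal L_\theta\times\mathbb R^j$ ($j\ge0$) or $\mathbb R^l$;
- a point $x^0\in\mathbb R^n$ and a matrix $A\in\mathbb R^{n\times l}$;
- a monotone affine map $G:\mathbb R^l\to\mathbb R^l$ such that $A^TA+G$ is strongly monotone.

The oracle returns a pair $(\xi,y)$, whenever one exists, with $y=F(x^0+A\xi)$ and
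$$\xi\in\mathcal L,\qquad A^Ty+G(\xi)\in\mathcal L^*,\qquad\langle\xi,A^Ty+G(\xi)\rangle=0. \tag{6}$$

If $F$ is strongly monotone, every call has exactly one answer. An evaluation of $F$ is a call with $A=0$.

For the upper bounds we need only one kind of call. Below, $\mathcal G'$ denotes any set $\lambda\mathcal G+p$ with $\lambda>0$ and $p\in\mathbb R^{2n}$.

**Lemma 2.2** *Given an invertible $P$ and $a\in\mathbb R^n$, one CCCP in $\mathbb R^{n+1}$ yields the unique $(x,y)\in\mathcal G'$ with $P^{-1}x+P^Ty=a$.*

*Proof* Existence and uniqueness follow from Minty's theorem. Let $\mathcal G'$ be the graph of $F'$, and put $g(h)=P^TF'(Ph)-a$. The complementarity problem on $\mathcal K^{n+1}$ for the map $(t,h)\mapsto(t,g(h))$ is a call. It reads
$$\|h\|\le t,\qquad\|g(h)\|\le t,\qquad t^2+\langle h,g(h)\rangle=0.$$
By the Cauchy–Schwarz inequality, this means $g(h)=-h$ and $t=\|h\|$. □

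For affine $F$, this call is a single linear system.

**Definition 2.3** A *reference pair* is a point $e=(e_1,e_2)\in\operatorname{int}\mathcal C$ with $Q(e)=1$ and $\mu(e)\ge1/(4\alpha)$. We call $F$ *admissible* for $e$ if (1) has a solution $z^*=(x^*,F(x^*))$ with $[e,z^*]\le1$. A point $x$ is an *$\varepsilon$-solution* if
$$x+\varepsilon e_1\in K,\qquad F(x)+\varepsilon e_2\in K^*,\qquad\langle x,F(x)\rangle\le\varepsilon .$$
Let $N_K(\varepsilon)$ be the least $N$ such that, for every reference pair, some deterministic method finds an $\varepsilon$-solution for every admissible $F$ with at most $N$ calls. The method knows $K$, $e$ and $\varepsilon$, and it sees $F$ only through calls. Define $N_K^{\rm aff}(\varepsilon)\le N_K(\varepsilon)$ in the same way, using only strongly monotone affine $F$.

By Lemma 2.1(a), every $e_2\in\operatorname{int}K^*$ belongs to a reference pair. Every solvable problem becomes admissible when $F(x)$ is replaced by $F(\lambda x)/\lambda$ with $\lambda$ large enough.

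At an $\varepsilon$-solution, the quantities $\operatorname{dist}(x,K)$, $\operatorname{dist}(F(x),K^*)$ and $\langle x,F(x)\rangle$ are at most $\varepsilon\|e_1\|$, $\varepsilon\|e_2\|$ and $\varepsilon$. These are the three ingredients of the Luo–Tseng merit function in [14].

## 3 A barrier-free method for general cones

We work with averages of graph points, as in the transportation formula of [6]. Put
$$\mathcal M(\mathcal G')=\operatorname{conv}\{(z,Q(z)):z\in\mathcal G'\}.$$
Monotonicity says that $[z,z']\le Q(z)+Q(z')$ on $\mathcal G'$. Averaging gives
$$[z,z']\le q+q'\qquad\text{for all }(z,q),(z',q')\in\mathcal M(\mathcal G'). \tag{7}$$
Under translation,
$$(z,q)\in\mathcal M(\mathcal G')\iff\big(z+p,\ q+[z,p]+Q(p)\big)\in\mathcal M(\mathcal G'+p). \tag{8}$$
We call $(z,q)$ *feasible* if $z\in\mathcal C$. In that case (7) gives $0\le Q(z)\le q$.

The basic routine is an averaged Peaceman–Rachford iteration [12], run in the coordinates of Lemma 2.1(b).

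**Lemma 3.1** *Let $b\in\operatorname{int}\mathcal C$ and $\kappa>0$. With $\lceil2\rho\kappa/\mu(b)\rceil$ calls, one can find $(z,q)\in\mathcal M(\mathcal G')$ and $\sigma\ge0$ such that*
$$z+\sigma b\in\mathcal C,\qquad q\le-\kappa\sigma^2 .$$

*Proof* Let $k$ be the stated number of calls, and put $r=\sqrt{\mu(b)/(2\rho)}$. The substitution $(x,y)\mapsto(P^{-1}x,P^Ty)$ preserves $Q$, so we may assume that Lemma 2.1(b) holds at $b$ with $P=I$.

Write Moreau's decomposition as $v=v_+-v_-$, where $v_+\in K$ and $v_-\in K^*$ are orthogonal. Start from $v^0=0$. For $0\le j<k$, find $z^j=(x^j,y^j)\in\mathcal G'$ with $x^j+y^j=v^j_++v^j_-$, and set $v^{j+1}=x^j-y^j$. Then
$$4Q(z^j)=\|v^j\|^2-\|v^{j+1}\|^2,\qquad z^j=(v^j_+,v^j_-)+\tfrac12(v^{j+1}-v^j,\ v^j-v^{j+1}).$$
The average $(z,q)$ of the pairs $(z^j,Q(z^j))$ therefore satisfies
$$q=-\frac{\|v^k\|^2}{4k},\qquad z\in\mathcal C+\frac{(v^k,-v^k)}{2k}.$$
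Take $\sigma=\|v^k\|/(2kr)$. Then $z+\sigma b\in\mathcal C$ and $q=-kr^2\sigma^2\le-\kappa\sigma^2$. □

The next lemma takes the place of a potential function. It is a triangular form of a trace inequality used to bound positive semidefinite rank [11].

**Lemma 3.2** *Let $p_i,z_i\in\mathcal C$ for $1\le i\le m$. Suppose that $[p_i,z_j]\le1$ for all $i,j$, and that $[p_i,z_j]\le2^{-m}$ for $j<i$. Then $\sum_i[p_i,z_i]\le12\alpha$.*

*Proof* Write $p_i=(u_i,s_i)$ and $z_j=(x_j,y_j)$. We have
$$\sum_j2^{-j}\langle u_i,y_j\rangle<2^{-m}+2^{1-i}\le3\cdot2^{-i}.$$
Add a small interior point of $K^*$ to $\sum_j2^{-j}y_j$. This gives $y\in\operatorname{int}K^*$ with $\langle u_i,y\rangle\le3\cdot2^{-i}$ for all $i$. With $c$ from Lemma 2.1(a),
$$\sum_i\langle u_i,y_i\rangle\le2\alpha\sum_i\langle u_i,y\rangle\langle c,y_i\rangle\le6\alpha\langle c,y\rangle=6\alpha .$$
The same argument applies to $x_i\in K$ and $s_i\in K^*$ with the order of the indices reversed. It gives $\sum_i\langle x_i,s_i\rangle\le6\alpha$. □

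For the rest of this section, fix
$$m=\lfloor192\alpha\rfloor+1,\qquad R=4^{m+1}m^2 .$$

**Proposition 3.1** *Let $\gamma>0$. Suppose we are given $(b,q_b)\in\mathcal M(\mathcal G')$ with $b\in\operatorname{int}\mathcal C$, $q_b\le2\gamma$ and $\mu(b)\ge\gamma/(4R)$. With $2^{O(\alpha)}\rho$ calls, one can find $(z,q)\in\mathcal M(\mathcal G')$ with $z\in\operatorname{int}\mathcal C$, $q\le\gamma$ and $\mu(z)\ge\gamma/R$.*

*Proof* Replacing $\mathcal G'$ by $\gamma^{-1/2}\mathcal G'$, we assume $\gamma=1$. Call a pair *good* if it is feasible and $q\le1$. Each point below carries its value $q$, and convex combinations act on both.

*Step 1: shifted problems.* Let $p\in\mathcal C$ with $Q(p)\le1$. Apply Lemma 3.1 to $\mathcal G'-p$ with $\kappa=9$, which takes $O(\rho R)$ calls. By (8), we obtain $(z,q)\in\mathcal M(\mathcal G')$ and $\sigma\ge0$ with
$$z+\sigma b\succeq p,\qquad q\le[p,z]-Q(p)-9\sigma^2 .$$
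The pair $(z_p,q_p)=(z+\sigma b,\ q+\sigma q_b)/(1+\sigma)$ is feasible. Since $[p,b]\ge0$, $q_b\le2$ and $Q(p)\le1$,
$$0\le q_p\le[p,z_p]-Q(p)+\frac{3\sigma-9\sigma^2}{1+\sigma}\le[p,z_p]-Q(p)+\frac14. \tag{9}$$

The fraction in (9) is at most $-3$ when $\sigma\ge1$. So if $[p,z_p]\le1/2$, then $\sigma<1$, whence $p\preceq2z_p$; moreover $q_p\le3/4$. By (7),
$$[p,z_p]\le\tfrac12\quad\Longrightarrow\quad[p,z']\le4\ \text{ for every good }z'. \tag{10}$$
The choice $p=0$ gives a feasible pair $(\tilde z,\tilde q)$ with $\tilde q\le1/4$.

*Step 2: approximate maximization.* Let $p\in\mathcal C$ satisfy $Q(p)=1$ and $[p,b]\le1$. We construct $\hat p$ with $0\preceq\hat p\preceq p$, and a good point $\hat z$, such that
$$[\hat p,\hat z]\ge\tfrac1{16},\qquad[\hat p,z']\le1\ \text{ for every good }z'. \tag{11}$$

For $\lambda=1,\frac12,\frac14,\dots$, compute $\beta_\lambda=[\lambda p,z_{\lambda p}]$, and stop at the first $\lambda$ with $\beta_\lambda\le1/2$. By (9), $\beta_1\ge3/4$, so we do not stop at $\lambda=1$. By (5), $p\preceq4Rb$, and then (7) and (9) give
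$$\beta_\lambda\le4R\lambda\,[b,z_{\lambda p}]\le4R\lambda\,(\beta_\lambda+9/4).$$
Hence we stop no later than when $4R\lambda\le1/6$, that is, after $O(\log R)$ trials.

At the final $\lambda$, put $\beta=\beta_{2\lambda}>1/2$. By (9), $q_{2\lambda p}\le3\beta/2$. Therefore
$$\hat z=\frac1{2\beta}z_{2\lambda p}+\Big(1-\frac1{2\beta}\Big)\tilde z$$
is good, and $[\lambda p,\hat z]\ge1/4$. In view of (10), the choice $\hat p=\lambda p/4$ satisfies (11).

*Step 3: recentering.* The point $z_0=\frac14b+\frac34\tilde z$ is good and interior. For $i=1,\dots,m$, let $\bar z$ be the average of $z_0,\dots,z_{i-1}$; it is also good and interior. If $\mu(\bar z)\ge1/R$, return $\bar z$.

Otherwise (4) fails at $\bar z=(\bar x,\bar y)$ with $\mu=1/R$, for some $p=(u,s)\in\mathcal C$. Rescale $u$ and $s$ so that $Q(p)=1$ and $\langle u,\bar y\rangle=\langle\bar x,s\rangle$. Then $[p,\bar z]\le2/\sqrt R$, and so
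$$[p,z_j]\le2m/\sqrt R=2^{-m}\qquad(0\le j<i).$$
In particular, $[p,b]\le4[p,z_0]\le1$. Apply Step 2, and set $p_i=\hat p$ and $z_i=\hat z$.

If none of the $m$ rounds returns a point, then (11) and Lemma 3.2 give $m/16\le12\alpha$, contradicting the choice of $m$. The total number of calls is $O(m\rho R\log R)=2^{O(\alpha)}\rho$. □

Recentering by averaging approximate maximizers over a level set is related to the max central path of linear programming [3].

**Theorem 3.1** *There is an absolute constant $C$ such that, for every proper cone $K$ and every $0<\varepsilon\le1$,*
$$N_K(\varepsilon)\le\min\Big\{\frac{C\alpha^2\rho^2}{\varepsilon^2},\ 2^{C\alpha}\rho\log\frac{2\rho}\varepsilon\Big\}.$$
*Only the calls of Lemma 2.2 are used.*

*Proof* For $0<\gamma\le1$, put $\mathcal M_\gamma=\mathcal M(\mathcal G+\gamma e)$. Since $Q(z^*+\gamma e)\le2\gamma$, inequality (7) gives
$$[z,z^*]+\gamma[z,e]\le q+2\gamma\qquad\text{for all }(z,q)\in\mathcal M_\gamma. \tag{12}$$

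*Starting.* Apply Lemma 3.1 to $\mathcal G+\frac\gamma2e$, with $e$ in place of $b$ and $\kappa=24/\gamma$. This takes $O(\alpha\rho/\gamma)$ calls. From $z+\sigma e\in\mathcal C$ we get $[z,z^*]\ge-\sigma$ and $[z,e]\ge-2\sigma$. By (12) at level $\gamma/2$,
$$\kappa\sigma^2+\tfrac\gamma2[z,e]\le\gamma+\sigma .$$
Hence $\kappa\sigma^2\le\gamma+2\sigma$, which forces $\sigma\le\gamma/4$. It follows that $[z,e]\le5/2$.

Translating by $\frac\gamma2e$ and using (8), we obtain $(b,q_b)\in\mathcal M_\gamma$ with
$$b\succeq\tfrac\gamma4e,\qquad q_b\le2\gamma. \tag{13}$$

*Finishing.* Let $(b,q_b)\in\mathcal M_\gamma$ be feasible with $q_b\le2\gamma$, where
$$\gamma\le\gamma_*:=\frac{\varepsilon^2}{56^2\alpha\rho}.$$
By (12), $[b,e]\le4$. Let $P$ be the matrix of Lemma 2.1(b) at $e$. One call gives a point $z'=b+(Ph,-P^{-T}h)$ of $\mathcal G+\gamma e$. By (7),
$$\|h\|^2=-Q(z'-b)=[z',b]-Q(z')-Q(b)\le q_b\le2\gamma .$$
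Thus $\pm(z'-b)\preceq\sigma e$, where now $\sigma=4\sqrt{\alpha\rho\gamma}$. Note that $\gamma\le\sigma\le\varepsilon/14$.

The point $z=z'-\gamma e$ lies in $\mathcal G$, and $\pm(z-b)\preceq2\sigma e$. Hence $z+2\sigma e\in\mathcal C$. By (3),
$$Q(z)=Q(b)+[b,z-b]+Q(z-b)\le2\gamma+8\sigma+4\sigma^2\le\varepsilon .$$
So $z$ gives an $\varepsilon$-solution. Starting at $\gamma=\gamma_*$ and finishing immediately proves the first bound.

*Path following.* Now start at $\gamma=1$. By (13), $\mu(b)\ge1/(64\alpha)\ge1/(4R)$, so Proposition 3.1 applies. It produces a feasible $(b,q_b)\in\mathcal M_\gamma$ with
$$q_b\le\gamma,\qquad\mu(b)\ge\gamma/R. \tag{14}$$

Suppose that (14) holds at some level $\gamma\le1$. By (12), $[b,e]\le3$, and (5) then gives $\gamma e\preceq3Rb$. Put $\delta=\gamma/(6R)$ and $\gamma'=\gamma-\delta$. Since $b\succeq2\delta e$, we have $[b,e]\ge4\delta$. By (8), the pair
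$$(b',q')=(b-\delta e,\ q_b-\delta[b,e]+\delta^2)$$
lies in $\mathcal M_{\gamma'}$. It satisfies $b'\succeq b/2$, $q'\le2\gamma'$ and $\mu(b')\ge\gamma'/(4R)$. Proposition 3.1 therefore restores (14) at level $\gamma'$.

After at most $1+6R\log(1/\gamma_*)$ such stages we can finish. Since $\alpha\le\rho$, the second bound follows. □

**Remark 3.1** The method uses $K$ in three ways: it rounds a base by an ellipsoid, projects onto $K$ in the resulting coordinates, and looks for a violation of (4). The cost of these operations depends on how $K$ is described and is not included in $N_K$.

## 4 A lower bound for every cone

We use a resisting oracle in the sense of [15]. The obstruction is that a kernel which factors through a few second-order cones cannot imitate the pairing between $K$ and $K^*$ when $\rho$ is large. Such factorizations appear in the theory of conic lifts; see [10].

### 4.1 Technical lemmas

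The first lemma is the contact point condition for an optimal pair of ellipsoids. It is a nonsymmetric form of Ader's condition [1], and we include the proof.

**Lemma 4.1** *There exist $e_2\in\operatorname{int}K^*$, a number $\Delta\in[\rho/4,\rho]$, finitely supported random unit vectors $w,v\in\mathbb R^{n-1}$, and points $u_w\in B_{e_2}$ and $s_v\in K^*$ such that, with $\bar u=\mathbb Eu_w$,*
$$\mathbb Es_v=e_2,\qquad\mathbb Eww^T=\mathbb Evv^T,\qquad\langle u_w,s_v\rangle=\langle\bar u,s_v\rangle-\Delta\langle w,v\rangle .$$

*Proof* Choose a base $B=B_{e_2}$ with $\rho(B)\ge\rho/2$. Let $\Delta$ be the least ratio in an inclusion $c+E\subseteq B\subseteq c'+\Delta E$, where the two centers may now differ. Then $B\subseteq c+2\Delta E$, so $\rho/4\le\Delta\le\rho$.

Use affine coordinates on the hyperplane of $B$ in which $c+E$ is the unit ball $U$. Call a unit vector $v$ an *inner contact* if $\max_B\langle v,\cdot\rangle=1$. Call a unit vector $w$ an *outer contact* if $c'+\Delta w\in B$. Both sets of contacts are compact and nonempty.

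We claim that $0$ lies in the convex hull of the triples $(vv^T,v,0)$ and $(-ww^T,0,-w)$. Otherwise, separation gives a symmetric matrix $H$ and vectors $a,a'$ such that, at all contacts,
$$\langle v,Hv+a\rangle<0<\langle w,Hw+a'\rangle .$$
First-order expansion and compactness then show that, for small $t>0$,
$$ta+(I+tH)U\subset\operatorname{int}B,\qquad B\subset\operatorname{int}\big(c'+t\Delta a'+\Delta(I+tH)U\big).$$
This contradicts the minimality of $\Delta$ and proves the claim.

Taking traces shows that the two kinds of triples carry equal total weight. We thus obtain distributions with $\mathbb Ev=\mathbb Ew=0$ and $\mathbb Eww^T=\mathbb Evv^T$. Put $u_w=c'+\Delta w$, and let $s_v$ be the linear functional on $\mathbb R^n$ that equals $1-\langle v,\cdot\rangle$ on the hyperplane of $B$. □

Let $I$ and $J$ be finite sets with positive weights $\pi_i$ and $\pi_j'$. For a kernel $k$ on $I\times J$, let $\|k\|_*$ be the nuclear norm of the matrix $(\sqrt{\pi_i\pi_j'}\,k(i,j))$. Restricting a kernel does not increase this norm. When both total weights are at most $1$, we have the following standard facts.

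- **(N1)** If $k(i,j)=\langle\phi(i),\psi(j)\rangle$, then $\|k\|_*\le\|\phi\|_{L_2}\|\psi\|_{L_2}$.
- **(N2)** $|\iint k|\le\|k\|_*\le\sqrt{\operatorname{rank}k}\ \max|k|$.

In Lemma 4.1, the nonzero singular values of the kernel $\langle w,v\rangle$ are the nonzero eigenvalues of $\mathbb Eww^T$, so its nuclear norm is $1$. By (N1), deleting rows of total weight at most $1/16$ lowers this norm by at most $1/4$. The same holds for columns. Hence
$$\big\|\langle w,v\rangle|_{I\times J}\big\|_*\ge\tfrac12\qquad\text{whenever }\mathbb P(w\in I),\ \mathbb P(v\in J)\ge\tfrac{15}{16}. \tag{15}$$

A *Lorentz kernel* is a kernel $\langle\phi(i),\psi(j)\rangle$ in which $\phi$ and $\psi$ take values in a second-order cone. It is nonnegative, and it remains a Lorentz kernel when its rows and columns are multiplied by nonnegative numbers. The squared distance $\|a-b\|^2$ is an example, since it is half the inner product of
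$$(1+\|a\|^2,\ 1-\|a\|^2,\ 2a)\qquad\text{and}\qquad(1+\|b\|^2,\ \|b\|^2-1,\ -2b).$$

**Lemma 4.2** *Let $k$ be a Lorentz kernel on sets of total weight at most $1$, with $\iint k\le\beta$. After deleting rows of weight at most $1/100$ and columns of weight at most $1/100$, we have $\|k\|_*=O(\beta+1)$.*

*Proof* Choose an interior point $a$ of the second-order cone such that $a-\int\psi$ lies in the cone and $\langle\int\phi,a\rangle\le\beta+1$. Let $L$ be an automorphism of the cone with $La=(1,0)$. Replace $\psi$ by $L\psi$ and $\phi$ by $L^{-T}\phi$.

The first coordinates of $\psi$ and $\phi$ now have integrals at most $1$ and $\beta+1$, respectively. The norm of a point of the cone is at most $\sqrt2$ times its first coordinate. The result follows from Markov's inequality and (N1). □

**Lemma 4.3** *Let $V$ be a finite-dimensional space with a nondegenerate symmetric form $[\cdot,\cdot]$, and let $(p_i)$ be a finite weighted family in $V$. There is an orthogonal splitting $V=V_+\oplus V_-$ into a positive definite and a negative definite subspace such that the Euclidean norm $|z|^2=[z^+,z^+]-[z^-,z^-]$ satisfies*
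$$\sum_i\pi_i|p_i|^2\le\big\|([p_i,p_j])\big\|_*+1 .$$

*Proof* An orthogonal recombination of the vectors $\sqrt{\pi_i}\,p_i$ changes neither side. We may therefore assume that the weights are $1$ and the Gram matrix is diagonal.

Place each $p_i$ with $[p_i,p_i]\ne0$ in $V_+$ or $V_-$, according to its sign. These vectors contribute exactly the nuclear norm.

The remaining $p_i$ span a totally isotropic subspace of the orthogonal complement of those vectors, and this complement is nondegenerate. Choose a basis $(a_j)$ of the subspace and hyperbolic partners $(b_j)$ in the complement. Place $\lambda a_j\pm b_j/\lambda$ in $V_\pm$, and complete the splitting. Then $|a_j|=1/\lambda$, so a large $\lambda$ suffices. □

Next, fix $e\in\mathbb R^{2n}$ and $0<\eta<1$, and define the invertible map
$$S(x,y)=(x+\eta y,\ y+\eta x).$$
It satisfies
$$Q(Sd)=(1+\eta^2)Q(d)+\eta\|d\|^2. \tag{16}$$
For a given call, let $\mathcal A$ be the set of all $d$ such that $e+Sd=(x^0+A\xi,y)$ for some $(\xi,y)$ satisfying (6). This set does not depend on $F$.

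**Lemma 4.4**

(a) *Let $\Lambda\subset\mathbb R^{2n}$ be an $n$-dimensional affine subspace with $Q\ge0$ on $\Lambda-\Lambda$. Then $e+S\Lambda$ is the graph of a strongly monotone affine map, and $\Lambda$ meets $\mathcal A$ in exactly one point.*

(b) *On $\mathcal A\times\mathcal A$, the kernel $-Q(d-d')$ is a sum of three Lorentz kernels, and $-Q(d-d')\ge\frac\eta2\|d-d'\|^2$.*

*Proof* (a) By (16), $Q$ is positive definite on the direction space of $S\Lambda$. Hence $e+S\Lambda$ is a graph of the stated kind, and the call has a unique answer for it.

(b) Let $(\xi,y)$ and $(\xi',y')$ correspond to $d$ and $d'$. Put $g=A^Ty+G(\xi)$, and define $g'$ likewise. By (6) and (16),
$$-(1+\eta^2)Q(d-d')=\langle\xi,g'\rangle+\langle\xi',g\rangle+\Big(\langle\xi-\xi',G(\xi)-G(\xi')\rangle+\eta\|d-d'\|^2\Big).$$
The first two terms are Lorentz kernels by (2). The bracket is a squared Euclidean distance, because $G$ is affine and monotone. □

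### 4.2 The resisting oracle

**Theorem 4.1** *There is an absolute constant $c_0>0$ such that $N_K^{\rm aff}(1/10)\ge\lfloor c_0\rho(K)^{1/4}\rfloor$ for every proper cone $K$.*

*Proof* Take the data of Lemma 4.1, and let $c$ be the point of Lemma 2.1(a) for $y=e_2$. Put $e_1=(\bar u+c)/2$. Then $Q(e)=1$ and $\mu(e)\ge\mu(c,e_2)/2$, so $e=(e_1,e_2)$ is a reference pair.

The set $\{z\in\mathcal C:[e,z]\le3/4\}$ is compact. Fix $\eta\in(0,1)$ such that $\eta\|e-z\|^2\le1/5$ on this set. Let $M\ge1$ be an absolute constant, to be chosen in Step 3, and put
$$\tau=M/\sqrt\Delta,\qquad T=\lfloor(14000\,\tau)^{-1/2}\rfloor .$$
We show that every deterministic method with fewer than $T$ calls fails. Since $\Delta\ge\rho/4$, this proves the theorem.

We may assume $T\ge1$. Then $\tau T^2\le1/14000$ and $n\ge\Delta+1\ge T+2$. The constants in $O(\cdot)$ below do not depend on $M$.

*Step 1: the state of the oracle.* After $t\le T$ calls, the oracle holds a subspace $W\subset\mathbb R^{2n}$ of dimension at most $t$ on which $Q$ vanishes. All graph points returned so far lie in $e+SW$. Orthogonal complements refer to $[\cdot,\cdot]$, so $W\subseteq W^\perp$.

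The oracle also holds a point $z^\circ$ such that $p:=e-z^\circ\in W^\perp$ and
$$z^\circ\succeq\Big(\frac14-\frac t{4T}\Big)e,\qquad[e,z^\circ]\le\frac12+\frac t{4T},\qquad Q(z^\circ)\le\frac1{16}+\frac t{4T}. \tag{17}$$
Initially $W=\{0\}$ and $z^\circ=e/4$. By (17), we always have $z^\circ\in\mathcal C$, $[e,z^\circ]\le3/4$ and $[p,p]=O(1)$.

*Step 2: allowed changes of $z^\circ$.* Let $t<T$. Consider the two random families $\zeta=(u_w,0)$ and $\zeta=(0,s_v)$ separately. In each family, $\zeta\in\mathcal C$ and $\mathbb E\zeta\preceq2e$.

The functions $\zeta\mapsto[\zeta,d]$, for $d\in W$, form a subspace of $L_1$ of dimension at most $T$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $(f_i)$, and there are functions $g_i$, such that
$$\mathbb E|f_i|=1,\qquad|g_i|\le1,\qquad\mathbb E(f_ig_j)=\delta_{ij}.$$
Put $a_i=\mathbb E(g_i\zeta)$, so that $\pm a_i\preceq2e$, and define
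$$\zeta^\sharp=\zeta-\sum_if_i(\zeta)\,a_i .$$
For $d\in W$, expansion in the basis gives $[\zeta,d]=\sum_if_i(\zeta)[a_i,d]$. Hence $\zeta^\sharp\in W^\perp$. Within one family, all the vectors $\zeta^\sharp$ have the same component equal to zero, so $Q$ and $[\cdot,\cdot]$ vanish on them.

The random variable $T^{-1}\sum_i|f_i(\zeta)|+[e+z^\circ,\zeta]$ is nonnegative and has mean at most $7$. Call $\zeta$ *typical* if this variable is at most $700$. The typical $w$ and $v$ form sets $I$ and $J$, each of probability at least $0.99$. For typical $\zeta$,
$$\pm(\zeta-\zeta^\sharp)\preceq1400\,Te,\qquad|[e,\zeta^\sharp]|\le3500\,T,\qquad|[z^\circ,\zeta^\sharp]|\le3500\,T. \tag{18}$$
Since $3500\,\tau T\le1/(4T)$, the point $z^\circ+\tau'\zeta^\sharp$ satisfies (17) with $t+1$ in place of $t$, for every $\tau'\in[0,\tau]$.

*Step 3: a call can be answered.* Let $\mathcal A$ belong to the next call. We claim that there are $d\in\mathcal A\cap W^\perp$, a typical $\zeta$, and $\tau'\in[0,\tau]$ with
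$$Q(d)=0,\qquad[d,\ p-\tau'\zeta^\sharp]=0. \tag{19}$$
Suppose that the claim is false.

We first compute the Gram kernel of the vectors $p_\zeta=p-\tau\zeta^\sharp\in W^\perp$, for typical $\zeta$. Write $p_w$ and $p_v$ for the two families. Within one family, the kernel is
$$[p,p]-\tau[p,\zeta^\sharp]-\tau[p,\zeta'^\sharp].$$
It has rank at most $2$ and entries $O(1)$.

Between the two families, Lemma 4.1 gives
$$[\zeta_w^\sharp,\zeta_v^\sharp]=-\Delta\langle w,v\rangle+k_0(w,v),\qquad\operatorname{rank}k_0\le2T+1 .$$
The entries of $k_0$ are $O(T^2)$. This follows from typicality, (18), (3), and the bound $0\le\langle\bar u,s_v\rangle\le2[e,\zeta_v]$. By (N2), $\|\tau^2k_0\|_*=O(1)$. Therefore, on $I\times J$,
$$[p_w,p_v]=-M^2\langle w,v\rangle+k_1(w,v),\qquad\|k_1\|_*=O(1). \tag{20}$$
Moreover $-M^2\langle w,v\rangle\le\tau^2\langle u_w,s_v\rangle$, and the nonnegative kernel $\langle u_w,s_v\rangle$ has integral at most $1$. Hence
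$$\iint_{I\times J}[p_w,p_v]\le O(1). \tag{21}$$

Now pass to $V=W^\perp/W$. The induced form is nondegenerate, with $n-\dim W\ge2$ positive directions and equally many negative ones. The whole Gram kernel of the $p_\zeta$ has nuclear norm $O(M^2)$. Lemma 4.3 therefore gives a splitting $V=V_+\oplus V_-$ with
$$\int_I|p_w|^2+\int_J|p_v|^2=O(M^2). \tag{22}$$

For $b\in V_-$, the set $\{d\in W^\perp:d^-=b\}$ satisfies the hypothesis of Lemma 4.4(a). So it contains exactly one $d\in\mathcal A$, and we write $d^+=\Phi(b)$. By Lemma 4.4(b),
$$|\Phi(b)-\Phi(b')|^2\le|b-b'|^2-\eta\|d-d'\|^2 .$$
Since $b-b'$ depends linearly on $d-d'$, the map $\Phi$ has Lipschitz constant less than $1$.

If $\Phi(0)=0$, then $\mathcal A$ contains a point of $W$, and this point satisfies (19). Thus $\Phi(0)\ne0$. For each unit vector $\omega\in V_-$, there is then a unique $r(\omega)>0$ with $|\Phi(r(\omega)\omega)|=r(\omega)$, and it depends continuously on $\omega$. The corresponding point $d(\omega)\in\mathcal A\cap W^\perp$ satisfies $Q(d(\omega))=0$.

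The unit sphere of $V_-$ is connected, and so is the union of the segments from $p$ to the points $p_\zeta$. Since (19) never holds, all the numbers $[d(\omega),p_\zeta]$ have one common sign $\varsigma\in\{1,-1\}$.

For each typical $\zeta$, let $\hat d_\zeta$ be a nonnegative multiple of some $d(\omega)$ with $\hat d_\zeta^-=\varsigma p_\zeta^-$. The class of $\varsigma p_\zeta-\hat d_\zeta$ lies in $V_+$, and so
$$|\varsigma p_\zeta-\hat d_\zeta|^2=[p_\zeta,p_\zeta]-2\varsigma[\hat d_\zeta,p_\zeta]\le[p_\zeta,p_\zeta]=O(1). \tag{23}$$

Define $k(w,v)=[\hat d_w,\hat d_v]$ on $I\times J$. By (22), (23) and (N1),
$$\|k-[p_w,p_v]\|_*=O(M). \tag{24}$$
Together with (21) and (N2), this gives $\iint k\le O(M)$.

If $Q(d)=Q(d')=0$, then $[d,d']=-Q(d-d')$. So, by Lemma 4.4(b), $k$ is a sum of three Lorentz kernels. Each of them is nonnegative and hence has integral $O(M)$. Three applications of Lemma 4.2 leave sets $I'\subseteq I$ and $J'\subseteq J$, each of probability at least $0.96$, on which $\|k\|_*=O(M)$.

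On $I'\times J'$, relations (15), (20) and (24) now give
$$M^2/2\le O(M).$$
This is false when $M$ is a sufficiently large absolute constant, which proves the claim.

The oracle answers with the pair $(\xi,y)$ that belongs to the point $d$ in (19). It replaces $W$ by $W+\mathbb Rd$ and $z^\circ$ by $z^\circ+\tau'\zeta^\sharp$. By (19) and Step 2, all the properties in Step 1 persist.

*Step 4: the output is inaccurate.* Suppose that the method stops after fewer than $T$ calls and outputs $x$. Make one more call to evaluate $F(x)$.

Extend $W$ to an $n$-dimensional subspace $\Lambda$ on which $Q$ vanishes. By Lemma 4.4(a), $e+S\Lambda$ is the graph of a strongly monotone affine map $F$. Every answer given was the unique correct answer for this $F$. The graph contains $e$, so monotonicity shows that the solution $z^*$ of (1) satisfies $[e,z^*]\le Q(e)=1$. Thus $F$ is admissible.

We have $z:=(x,F(x))=e+Sd$ with $d\in W$. Since $[d,p]=0$, we have $[Sd,p]=\eta\langle d,p\rangle$. Hence
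$$Q(z)-[z,z^\circ]=1-[e,z^\circ]+\eta\|d\|^2+\eta\langle d,p\rangle\ge\frac14-\frac\eta4\|p\|^2\ge\frac15 .$$
If $z+e/10\in\mathcal C$, then $[z,z^\circ]\ge-3/40$, and so $Q(z)\ge1/8$. Therefore $x$ is not a $\frac1{10}$-solution. □

## 5 The characterization and examples

**Theorem 5.1** *Let $\mathfrak K$ be a family of proper cones, of arbitrary dimensions $n\ge2$. For the deterministic methods of Definition 2.3, the following are equivalent.*

(a) $\sup_{K\in\mathfrak K}\rho(K)<\infty$.

(b) *There is a constant $C_{\mathfrak K}$ such that $N_K(\varepsilon)\le C_{\mathfrak K}\log(2/\varepsilon)$ for all $K\in\mathfrak K$ and $0<\varepsilon\le1$.*

(c) $\sup_{K\in\mathfrak K}N_K^{\rm aff}(1/10)<\infty$.

*Proof* Theorem 3.1 and the inequality $\alpha\le\rho$ show that (a) implies (b). Clearly (b) implies (c), and Theorem 4.1 shows that (c) implies (a). □

To apply these results, we estimate $\alpha$ and $\rho$ for a class that contains the $p$-order cones. In this section $p\in(1,\infty)$ is an exponent.

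**Proposition 5.1** *Let $\varphi(x)=\sum_{i=1}^n\varphi_i(x_i)$, where $\varphi_i(s)=a_is^p$ for $s\ge0$ and $\varphi_i(s)=b_i|s|^p$ for $s\le0$, with $a_i,b_i\in[1,2]$. Put $\mathcal N=\varphi^{1/p}$ and $K=\{(t,x):\mathcal N(x)\le t\}$. Then*
$$\alpha(K)=O_p(1),\qquad\rho(K)=O_p\big(n^{|1/2-1/p|}\big).$$

*Proof* Every base is affinely equivalent to a set
$$B=\{x:\mathcal N(x)-(1-\delta)\langle v,x\rangle\le1\},$$
where $0<\delta\le1$, $\mathcal N(\bar x)=1$ and $v=\nabla\mathcal N(\bar x)$. Write $x=s\bar x+h$ with $h\perp v$, and put $\psi(s,h)=\mathcal N(s\bar x+h)-s$. The function $\psi$ is nonnegative, sublinear and nonincreasing in $s$. In these coordinates, $B=\{\psi+\delta s\le1\}$.

Let $D=\{h\perp v:\psi(1/\delta,h)\le3\}$. On $B$ we have $s\le1/\delta$. If $s<0$, then $\mathcal N(x)\le1$, so $-s\le\mathcal N(-x)\le2$. It follows that $B\subseteq[-2/\delta,1/\delta]\times D$.

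Conversely, if $1/(4\delta)\le s\le1/(2\delta)$ and $h\in D/6$, then $\psi(s,h)\le1/2$, so $(s,h)\in B$. Hence
$$c+\Pi\subseteq B\subseteq c+19\Pi,\qquad c=\Big(\frac3{8\delta},0\Big),\quad\Pi=\Big[-\frac1{8\delta},\frac1{8\delta}\Big]\times\frac D6 .$$
It remains to bound the asymmetry and the Euclidean distortion of $D$ about the origin.

Put $\kappa=(1+3\delta)^p-1$ and $\beta_i(s)=\varphi_i(\bar x_i+s)-\varphi_i(\bar x_i)-\varphi_i'(\bar x_i)s$. Then $\delta D$ is the section by $v^\perp$ of
$$\Omega=\Big\{h:\sum_i\beta_i(h_i)\le\kappa\Big\}.$$
By Taylor's formula with integral remainder, $\beta_i(s)$ is comparable to $\gamma_i(s)=(|\bar x_i|+|s|)^{p-2}s^2$, with constants depending only on $p$.

The function $\gamma_i$ is even, and $\gamma_i(\lambda s)/\gamma_i(s)$ lies between $\lambda^2$ and $\lambda^p$ for $\lambda>0$. Therefore $-\Omega\subseteq O_p(1)\,\Omega$.

Choose $r_i>0$ with $\gamma_i(r_i)=\kappa$, and use the coordinates $h_i/r_i$. Up to factors depending only on $p$, the set $\Omega$ contains the unit ball of $\ell_{\min(2,p)}$ and is contained in the unit ball of $\ell_{\max(2,p)}$. One of these balls is Euclidean, and their norms differ by a factor at most $n^{|1/2-1/p|}$. Both estimates pass to the section by $v^\perp$. □

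For the $p$-order cone $\{(t,x)\in\mathbb R^{n+1}:\|x\|_p\le t\}$, the standard base has $\rho(B)=n^{|1/2-1/p|}$ [20]. Theorems 3.1 and 4.1 therefore give
$$N_K^{\rm aff}(1/10)\ge\big\lfloor c_0n^{|1/2-1/p|/4}\big\rfloor,\qquad N_K(\varepsilon)=O_p\Big(n^{|1/2-1/p|}\log\frac{2n}\varepsilon\Big).$$
Thus no dimension-free deterministic reduction exists for a fixed $p\ne2$. For the special case of $\ell_p$ regression, the upper exponent is that of [5], and it was improved in [2]. The bound here covers all admissible monotone complementarity problems over the cone.

If $K$ has a $\nu$-self-concordant barrier, then the Dikin ellipsoid at the analytic center of a base shows that $\rho\le\nu+2\sqrt\nu$ [16]. The next result shows that there is no converse. Its proof uses Lindeberg's replacement argument.

**Proposition 5.2** *Let $n$ be a multiple of $3$, and let*
$$K_n=\{(t,x):\mathcal N(x)\le t\},\qquad\mathcal N(x)^2=\|x\|^2+\sum_i\max\{x_i,0\}^2 .$$
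*Then $N_{K_n}(\varepsilon)=O(\log(2/\varepsilon))$, whereas every self-concordant barrier of $K_n$ has parameter $\nu=\Omega(n^{1/12})$.*

*Proof* The first statement follows from Proposition 5.1 with $p=2$ and Theorem 3.1.

For the second, restrict the barrier to $t=1$. This gives a $\nu$-self-concordant barrier $f$ of $\{\mathcal N<1\}$, with local norms $\|\cdot\|_x$. We use three standard facts [16, Chap. 4]:

- $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$;
- $\|h\|_x\ge1$ if $\mathcal N(x+h)\ge1$;
- $\|h\|_x\le\nu+2\sqrt\nu\le3\nu$ if $\mathcal N(x\pm h)\le1$.

Since $\mathcal N\le\sqrt2\,\|\cdot\|$, the last fact gives
$$\|h\|_x\le5\nu\|h\|/\delta\qquad\text{whenever }\mathcal N(x)\le1-\delta. \tag{25}$$

Let $X$ consist of $n/3$ independent blocks, each a uniformly random permutation of $(2,-1,-1)/\sqrt{10n/3}$. Then $\mathcal N(X)=1$ and $\mathcal N(-X)=\sqrt{4/5}<0.9$. Each block has the same first and second moments as its negative.

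Let $0<\lambda\le1-\delta$. Change the signs of the blocks of $\lambda X$ one at a time. At each change, expand $f$ about the point where the current block is zero. All points involved satisfy $\mathcal N\le1-\delta$, and the terms of order at most two cancel in expectation. Hence, by (25),
$$|\mathbb Ef(\lambda X)-\mathbb Ef(-\lambda X)|=O\big((\nu/\delta)^3n^{-1/2}\big). \tag{26}$$

Take $\delta=1/(300\nu)$, and form second differences at $\lambda=1-3\delta,\ 1-2\delta,\ 1-\delta$. On this interval, the second derivative of $f(\lambda X)$ is at least $1/(3\delta)^2$, so its second difference is at least $1/9$. By (25), the second derivative of $f(-\lambda X)$ is at most $(50\nu)^2$, so its second difference is at most $1/36$. Comparing these with (26) gives $1/12\le O(\nu^6n^{-1/2})$. □

## 6 Conclusion and future direction

We have shown that the monotone complementarity problems over a family of cones reduce deterministically to a dimension-free number of circular cone problems exactly when the bases of those cones are uniformly close to ellipsoids. For such families, every admissible problem can be solved with a dimension-free number of subproblems per digit, even when no self-concordant barrier of bounded parameter exists.

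The characterization is exact, but the quantitative bounds do not match, and their constants are far too large for practical use. At a fixed accuracy the two bounds are polynomially related. At high accuracy the upper bound is exponential in $\alpha$, because of the factor $2^{-m}$ in Lemma 3.2, and we do not know whether this is necessary. Two further questions are whether the lower bound holds for randomized methods, and for which cones the operations in Remark 3.1 can be carried out efficiently.
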